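# Optimal Dimension-Free Concentration for Matrix Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how large a matrix martingale can be given the eigenvalues of its quadratic variation. This yields a matrix Bernstein inequality that is dimension-free, fully empirical and valid at all times, answering a question of Wang and Ramdas (2025). We also find the optimal variance term when the variation is bounded by a matrix known in advance. It can exceed its commutative counterpart by a factor of order $\sqrt{\log\log\log d}$, and never by more. Both results give minimax regret rates for online learning with density matrices.

## 1 Introduction

Sums of dependent random matrices arise in sequential covariance estimation, adaptive sampling and online learning. For adapted symmetric $d\times d$ matrices $A_t$ of operator norm at most $B$, one needs to control

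$$\|S_t\|,\qquad S_t=\sum_{s\le t}\bigl(A_s-\mathbb E_{s-1}A_s\bigr).$$

The matrix Freedman inequality (Oliveira, 2009; Tropp, 2011) gives a bound of order $\sqrt{v_1\log d}+B\log d$, where $v_1\ge v_2\ge\cdots$ bound the eigenvalues of the variance. Hsu et al. (2012) and Minsker (2017) replaced $d$ by an intrinsic dimension of the form $\sum_i v_i/v_1$.

These bounds require knowledge of the variance. Wang and Ramdas (2025) gave empirical and anytime-valid inequalities, which again pay for the ambient dimension. In their discussion of Minsker's inequality (their Section 5.2) they left anytime-valid or empirical versions of it open. Martinez-Taboada and Ramdas (2026a,b) have since developed further intrinsic-dimension inequalities, including empirical ones. The intrinsic dimension, however, sees only the trace and the top eigenvalue. For $v_i=\log^{-3}(i+1)$ it still costs $\sqrt{\log d}$, while we show that the true cost is constant.

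This paper identifies the correct dependence on the whole spectrum.

**Contributions (informal).**

- **The worst case for every spectrum.** We give a formula for the largest possible expected norm, and show that diagonal martingales attain it.
- **An empirical, anytime-valid bound.** The same formula, evaluated at the observed eigenvalues, gives a confidence sequence under arbitrary martingale dependence.
- **The price of noncommutativity.** Under a known variance bound, the answer is a different functional, and diagonal martingales are no longer the worst case.

## 2 Main Results

**Setting.** Let $d\ge2$, and let $(A_t)$ be adapted real symmetric $d\times d$ matrices with $\|A_t\|\le B$. The observed and predictable variations are

$$V_t=\sum_{s\le t}A_s^2,\qquad W_t=\sum_{s\le t}\mathbb E_{s-1}A_s^2 .$$

A *profile* is a nonzero sequence $v_1\ge\dots\ge v_d\ge0$, extended by $v_i=0$ for $i>d$. Define

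$$\Gamma(v)=\sum_i\frac1i\sqrt{\frac{v_i}{\log(i+1)}},\qquad J_B(v)=\sum_i\frac{\min(B,\sqrt{v_i})}{i},\qquad r(v)=\frac{\sum_iv_i}{v_1}.$$

For a positive semidefinite matrix these are evaluated at its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, with $r(0)=1$. The symbols $\lesssim$ and $\asymp$ hide universal constants, which we have not optimized.

### 2.1 The worst case for a given spectrum

**Theorem 2.1 (Exact order).** For every profile $v$ and every $B>0$,

$$\sup\ \mathbb E\max_{t\le n}\|S_t\|\ \asymp\ \Gamma(v)+J_B(v),$$

where the supremum is over all $n$ and all processes with $\lambda_i(V_n)\le v_i$ for all $i$ almost surely. The lower bound holds already for $\mathbb E\lambda_{\max}(S_n)$ and diagonal martingale differences taking finitely many values.

**Remark.** The eigenvectors of $V_t$ are unrestricted and may move with the data. The theorem says that this freedom is worth at most a constant factor.

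### 2.2 An empirical bound valid at all times

**Theorem 2.2 (Empirical Bernstein and Freedman inequalities).** Let $\delta\in(0,1)$ and put $\ell(U)=\log(e/\delta)+\log\log(e+\|U\|/B^2)$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t$:

$$\text{(a)}\quad \|S_t\|\lesssim \Gamma(V_t)+J_B(V_t)+\sqrt{\|V_t\|\,\ell(V_t)}+B\,\ell(V_t),$$

$$\text{(b)}\quad \|S_t\|\lesssim \Gamma(W_t)+B\log r(W_t)+\sqrt{\|W_t\|\,\ell(W_t)}+B\,\ell(W_t).$$

**Remark.** Suppose observations $X_t$ have conditional mean $\mu$. Take $A_t=X_t-\hat X_t$ for any predictable guess $\hat X_t$ within distance $B$ of $X_t$. Then $S_t=\sum_{s\le t}(X_s-\mu)$ and $V_t$ is observed, so (a) is a confidence sequence for $\mu$. Since $d$ does not appear, the bounds pass to operators on a separable Hilbert space by finite-rank compression.

### 2.3 A variance bound known in advance

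Now suppose the variation is dominated by a fixed matrix, which we may take to be $\operatorname{diag}(v)$. Define

$$G(v)=\max_m v_m\log(m+1),\qquad L(v)=\max_{m:\,v_m>0}\ \sum_{i\le m}\frac{v_i}{i\,\log(e\,v_i/v_m)} .$$

For diagonal processes, a union bound gives the variance term $\sqrt{G(v)}$. For matrices that bound is false, and $L$ takes the place of $G$.

**Theorem 2.3 (Known variance bound).** Let $v$ be a profile and $B>0$.

(a) Let $U$ be either of the processes $V,W$, and let $x\ge1$. With probability at least $1-e^{-x}$, every $t$ with $U_t\preceq\operatorname{diag}(v)$ satisfies

$$\|S_t\|\lesssim\sqrt{L(v)}+\sqrt{v_1x}+B\bigl(x+\log r(v)\bigr).$$

(b) There is a martingale difference sequence taking finitely many values, with $V_n=W_n\preceq\operatorname{diag}(v)$ and $\mathbb E\lambda_{\max}(S_n)\gtrsim\sqrt{L(v)}$.

We do not claim that the terms proportional to $B$ in Theorems 2.2(b) and 2.3(a) are optimal.

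**Lemma 2.4 (Size of the functionals).** For every profile,

$$G\lesssim L\lesssim\Gamma^2,\qquad \Gamma+J_B\lesssim\sqrt{v_1\log(er)}+B\log(er).$$

For $d\ge100$, we have $\max_vL/G\asymp\log\log\log d$ and $\max_v\Gamma/\sqrt G\asymp\log\log d$. Both maxima are attained at $v_i=1/\log(i+1)$.

**Remark.** Up to constants, the new functionals never exceed the intrinsic-dimension expression. For $v_i=1/\log(i+1)$ and small $B$ the comparison is as follows.

| Assumption or method | Order |
|---|---|
| Diagonal, $V_n\preceq\operatorname{diag}(v)$ | $1$ |
| Matrix, $V_n\preceq\operatorname{diag}(v)$ | $\sqrt{\log\log\log d}$ |
| Diagonal or matrix, $\lambda_i(V_n)\le v_i$ | $\log\log d$ |
| Ambient- or intrinsic-dimension bound | $\sqrt{\log d}$ |

### 2.4 Online learning with density matrices

In round $t$ a learner chooses $\rho_t\succeq0$ of trace one, and an adversary reveals $A_t$ with $\|A_t\|\le B$. The regret is $\lambda_{\max}(\sum_tA_t)-\sum_t\operatorname{tr}(\rho_tA_t)$. With diagonal $A_t$ this is prediction with expert advice. Warmuth (2007) asked when the matrix version of a learning problem costs no more than the vector version. We answer this for two kinds of second-order constraint. Minimax regret below means its supremum over horizons.

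**Corollary 2.5.** Under the constraints $\lambda_i(V_n)\le v_i$, the matrix and diagonal games both have minimax regret $\asymp\Gamma(v)+J_B(v)$. Under the constraint $V_n\preceq\operatorname{diag}(v)$, in the limit $B\to0$, the minimax regret is $\asymp\sqrt{L(v)}$ for matrices and $\asymp\sqrt{G(v)}$ for diagonal matrices.

The learners are obtained by minimax duality, and we make no claim about their efficiency.

## 3 Related Work

The functional $G$ governs local Glivenko–Cantelli bounds for i.i.d. vectors (Cohen and Kontorovich, 2023; Blanchard and Voráček, 2024). It also appears for matrices with independent entries (Latała et al., 2018). The diagonal rate $\sqrt G$ in Corollary 2.5 is in line with known bounds for multi-scale experts (Bubeck et al., 2017). Bandeira et al. (2023) and Tropp (2026) refine concentration for independent sums using more information than the variance spectrum.

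Several of our tools come from earlier work. Subtracting the linear part of the trace exponential is due to Hsu et al. (2012) and Minsker (2017). Compensating by observed squares follows Howard et al. (2021) and Wang and Ramdas (2025), who also obtain sharp constants. The projections in Lemma A.3 are a continuous form of those of Cuculescu (1971), which underlie the noncommutative Gundy decomposition of Parcet and Randrianantoanina (2006). The duality between regret and martingales is that of Abernethy et al. (2009).

## 4 Proofs

The proofs use four lemmas from the appendix. For an adapted sequence $Y$, write $S_t[Y]=\sum_{s\le t}(Y_s-\mathbb E_{s-1}Y_s)$.

Put $n_j=2^{2^j-1}$, so that $n_0=1$ and $n_{j+1}=2n_j^2$. On the block $n_j\le i<n_{j+1}$ we have $\log(i+1)\asymp2^j$ and $\sum 1/i\asymp2^j$. Monotonicity of $v$ then gives

$$\Gamma(v)\asymp\sum_{j\ge0}\sqrt{2^jv_{n_j}},\qquad J_B(v)\asymp\sum_{j\ge0}2^j\min(B,\sqrt{v_{n_j}}).\tag{1}$$

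Let $\bar v(m)=(v_1+\dots+v_m)/m$ and $\psi_j(\theta)=\sqrt{2^j\theta}+2^j\min(B,\sqrt\theta)$. For $j\ge1$ we have $\bar v(n_j)\le v_{n_{j-1}}+v_1/n_{j-1}$. By subadditivity and (1), for every $\sigma\ge0$,

$$\sum_{j\ge0}\psi_j\bigl(\bar v(n_j)+\sigma/n_j\bigr)\lesssim\Gamma(v)+J_B(v)+\sqrt\sigma .\tag{2}$$

If the second term of $\psi_j$ is omitted, $J_B$ can be omitted too.

A *walk of variance $w$* is a sum of $M$ independent steps $\pm\sqrt{w/M}$. We always take $M$ large. Then the increments have norm at most $B$, and the central limit theorem gives two facts. A walk has expected positive part $\gtrsim\sqrt w$, and the maximum of $m\ge2$ independent walks has expectation $\gtrsim\sqrt{w\log m}$.

### 4.1 Proof of Theorem 2.1

**Upper bound.** Let $\theta_j=2\bar v(n_j)$, and let $A^\theta$ be the truncation from Lemma A.3, built from $V$. Since $\theta_0>\|V_n\|$, we have $A^{\theta_0}=A$. Since $\|A^\theta_t\|\le\sqrt\theta$ and $\theta_j\downarrow0$,

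$$S_t=\sum_{j\ge0}S_t[Y^j],\qquad Y^j=A^{\theta_j}-A^{\theta_{j+1}}.$$

Lemma A.3 and the inequality $(X-X')^2\preceq2X^2+2X'^2$ give

$$\sum_t(Y^j_t)^2\preceq4\theta_jI,\qquad \sum_t\operatorname{tr}(Y^j_t)^2\le8n_{j+1}\theta_j,\qquad \|Y_t^j\|\le2\min(B,\sqrt{\theta_j}).\tag{3}$$

Apply Lemma A.2 with majorant $(Y_t^j)^2$, $a=4\theta_j$ and $N=2n_{j+1}$. Integrating its tail gives $\mathbb E\max_t\|S_t[Y^j]\|\lesssim\psi_j(\theta_j)$. Now sum over $j$ using (2).

**Lower bound.** A single walk in the first coordinate gives $\mathbb E\lambda_{\max}\gtrsim\sqrt{v_1}$. This accounts for the first terms of $\Gamma$ and $J_B$.

For $\Gamma$, let $j_*$ be the largest $j$ with $n_j\le d$, and run stages $j=j_*,\dots,1$. At stage $j$ there are $n_j$ active coordinates, divided by their labels into $n_{j-1}$ groups of size $2n_{j-1}$. Each receives an independent walk of variance $w_j=v_{n_j}-v_{n_{j+1}}$. In each group, a coordinate whose walk in this stage is largest stays active and takes the label of the group.

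A coordinate whose last stage is $j$ has variation $v_{n_j}$, so $\lambda_i(V_n)\le v_i$ for all $i$. The stage-$j$ group of the final survivor depends only on later walks. Its expected total is therefore $\gtrsim\sum_{j\ge1}\sqrt{2^jw_j}$. Since $\sqrt{v_{n_j}}\le\sum_{k\ge j}\sqrt{w_k}$, this is $\gtrsim\sum_{j\ge1}\sqrt{2^jv_{n_j}}$.

For $J_B$, put $\beta_m=\min(B,\sqrt{v_m/2})$ and start with all coordinates active. When $m\ge2$ are active, choose one uniformly, give it the increment $-\beta_m(1-1/m)$, and deactivate it. Give each other active coordinate the increment $\beta_m/m$. These increments have mean zero.

The coordinate removed at this step has variation at most $\beta_m^2(1+\sum_{k>m}k^{-2})\le v_m$, and the last survivor has variation at most $v_1$. That survivor ends at $\sum_{m\ge2}\beta_m/m$, which supplies the remaining terms of $J_B$. ∎

### 4.2 Proof of Theorem 2.2

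By scaling, assume $B=1$. We control every possible link of the preceding chain in advance, and select the chain after seeing the data.

**Part (a).** For each $j$ with $2^j\ge\log(e/\delta)$, let

$$\Theta_j=\{2^k:\ k\in\mathbb Z,\ |k|\le10e^{2^j}\}.$$

For all $\theta\ge\theta'$ in $\Theta_j$, apply Lemma A.2 with majorant $Y_t^2$, $a=4\theta$, $N=2n_{j+1}$ and $y=c_02^j$ to the sequences

- $Y=A^\theta-A^{\theta'}$, with $b=2\min(1,\sqrt\theta)$;
- $Y=A-A^{\theta'}$, with $b=2$.

Both $N$ and the number of applications at level $j$ are $e^{O(2^j)}$. For a large universal $c_0$, the total failure probability at level $j$ is at most $e^{-2^j}$. These probabilities sum to at most $\delta$. Suppose that no failure occurs.

Fix $t$. Let $v$ be the spectrum of $V_t$, and put $\ell=\ell(V_t)$ and $\sigma=\max(v_1,1)$. Let $j_0\ge0$ be least with $2^{j_0}\ge\ell$. Let $\theta_j$ be the least integer power of $2$ strictly above $\bar v(n_j)+\sigma/n_j$. This sequence is nonincreasing and tends to $0$.

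We have $1/n_j<\theta_j\le4\sigma$ and $\log\sigma\le e^\ell$. Hence $\theta_0,\theta_j,\theta_{j+1}\in\Theta_j$ for all $j\ge j_0$. Decompose

$$S_t=S_t[A-A^{\theta_{j_0}}]+\sum_{j\ge j_0}S_t[A^{\theta_j}-A^{\theta_{j+1}}].$$

Up to time $t$, the variation of the first sequence has norm at most $4\theta_0$ and trace at most $2n_{j_0}\theta_{j_0}$. Its term is therefore $\lesssim\sqrt{\sigma\ell}+\ell$. The other sequences satisfy (3) up to time $t$, so their terms are $\lesssim\psi_j(\theta_j)$. Inequality (2) completes the proof of (a).

**Part (b).** Use the predictable versions of Lemmas A.2 and A.3, with $b=2$ throughout. Add the sequences $Y=A^\theta$ to the union bound.

Define $v,\ell,\sigma,j_0,\theta_j$ from $W_t$. Stop the chain at the least $j_1\ge j_0$ with $n_{j_1}\ge\sigma+\operatorname{tr}W_t$. The remainder $A^{\theta_{j_1}}$ has predictable variation of norm at most $\theta_{j_1}\le2$. The trace of this variation is at most $\operatorname{tr}W_t\le n_{j_1}\le8n_{j_1+1}\theta_{j_1}$.

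The remainder and all the terms $by$ thus contribute $O(2^{j_1})$ in total, and

$$2^{j_1}\lesssim\ell+\log(e+\operatorname{tr}W_t)\lesssim\ell+\log r(W_t)+\sqrt{v_1}.$$

By (2), the terms $\sqrt{ay}$ of the other links sum to $O(\Gamma(W_t)+\sqrt{\sigma\ell})$. ∎

### 4.3 Proof of Theorem 2.3(a)

**Blocks.** Put $a_k=4^{-k}v_1$, $r=r(v)$ and $\ell=x+\log(er)+\log_+(v_1/B^2)$. Let $k_*$ be the largest $k\ge0$ with $a_k\ge B^2\ell$, or $0$ if there is none. Then $k_*\lesssim\ell$ and $a_{k_*}<4B^2\ell$.

For $k<k_*$, let $P_k$ project onto the coordinates $I_k=\{i:a_{k+1}<v_i\le a_k\}$. Let $P_{k_*}$ project onto all remaining coordinates.

Apply Lemma A.2 to $P_{k_*}A_tP_{k_*}$, with $a=a_{k_*}$, $N=r4^{k_*}$, $b=B$ and $y=\log N+x+1$. Except with probability $e^{-x-1}$, all the times in question satisfy

$$\|P_{k_*}S_tP_{k_*}\|\lesssim B\ell\lesssim B(x+\log r)+\sqrt{v_1}.\tag{4}$$

**One weighted column.** For $k<k_*$ set

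$$h_k=\sum_{i\in I_k}1/i,\qquad p_k=h_0+\dots+h_k,\qquad M_k=\lceil p_k+k+x\rceil .$$

The set $I_0\cup\dots\cup I_k$ is a nonempty initial segment of size at most $r4^{k_*}$. Hence $p_k\ge\max(1,\log|I_k|)$ and $M_k\lesssim\ell$.

Fix $k<k_*$ with $I_k$ nonempty. Let $R_n=P_{k+n}$ for $n<M_k$, and $R_{M_k}=\sum_{l\ge k+M_k}P_l$, where $P_l=0$ for $l>k_*$. Define

$$Y_t=\sum_n\sqrt{n+1}\,R_nA_tP_k .$$

Let $C_t$ be the majorant of $Y_t+Y_t^\top$ given by Lemma A.4. We have $R_n\operatorname{diag}(v)R_n\preceq4^{-n}a_kR_n$. So whenever $U_t\preceq\operatorname{diag}(v)$, the sum of the $C_s$ (or of their conditional means, if $U=W$) has norm at most $100a_k$ and trace at most $100a_k4^{M_k}|I_k|$. Also,

$$\|C_t\|\le100\cdot4^{k_*-k}B^2\le100a_k/\ell .$$

Use Lemma A.2 with $a=100a_k$, $N=4^{M_k}|I_k|$ and $y=4M_k$. Its failure probability is at most $e^{-1.6M_k}$, and these sum over $k$ to less than $e^{-x}/2$. Since $M_k\lesssim\ell$, the resulting bound is $O(\sqrt{a_kM_k})$. Multiply $S_t[Y+Y^\top]$ on the right by $P_k$ and halve its diagonal block. Neither operation increases the norm, so

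$$\Bigl\|\sum_n\sqrt{n+1}\,R_nS_tP_k\Bigr\|\lesssim\sqrt{a_kM_k}.\tag{5}$$

**Summing the columns.** For a unit vector $u$, put $u_k=P_ku$. Then

$$u^\top S_tu=u_{k_*}^\top S_tu_{k_*}+\sum_{k<k_*}\Bigl(u_k+2\sum_{l>k}u_l\Bigr)^{\!\top}S_tu_k .$$

By (5), the $k$th summand has absolute value

$$\lesssim|u_k|\sqrt{a_kM_k}\,\Bigl(\frac1{M_k}+\sum_{l\ge k}\frac{|u_l|^2}{1+l-k}\Bigr)^{1/2}.$$

By Cauchy–Schwarz and $\sum_ka_k(k+x+1)\lesssim v_1x$, the square of the sum is

$$\lesssim v_1x+\max_l\sum_{k\le l,\ k<k_*}\frac{a_kp_k}{1+l-k}.$$

For $k'\le k\le l$ we have $1+l-k'\le(1+l-k)(1+k-k')$. Expanding $p_k$ and using the geometric decay of $a_k$, the last sum is

$$\lesssim\sum_{k'\le l,\ k'<k_*}\frac{a_{k'}h_{k'}}{1+l-k'}.$$

Let $m$ be the last index in these blocks. For $i\in I_{k'}$ we have $a_{k'}<4v_i$ and $\log(ev_i/v_m)\lesssim1+l-k'$. The sum is therefore $\lesssim L(v)$. Together with (4), this proves the claim. ∎

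### 4.4 Proof of Theorem 2.3(b)

Independent walks of variance $v_m$ on the first $m$ diagonal entries give $\mathbb E\lambda_{\max}\gtrsim\sqrt{G(v)}$ for the best $m$. To do better, we couple many blocks to one common vector.

**A gadget.** For integers $s\ge1$ and $R\ge2$, put $q=(R+1)s-1$. Let $E$ and $F$ have orthonormal bases indexed by the subsets of $[q]$ of sizes $s$ and $s-1$. Then $\dim F\le\dim E\le(2eR)^s$.

Define $D_k:E\to F$ by $D_ke_T=e_{T\setminus\{k\}}$ if $k\in T$, and $D_ke_T=0$ otherwise. Counting gives

$$\sum_kD_k^\top D_k=sI,\qquad\sum_kD_kD_k^\top=RsI.\tag{6}$$

Given $g\in\mathbb R^q$, let $\xi\in E$ and $\zeta\in F$ be the unit vectors whose $T$-coordinate is a positive constant times $\prod_{k\in T}\operatorname{sign}g_k$, with $\operatorname{sign}0=1$. Each $k$ lies in the same number of $s$-sets, so

$$\zeta^\top\Bigl(\sum_kg_kD_k\Bigr)\xi=s\sqrt R\cdot\frac1q\sum_k|g_k|.\tag{7}$$

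**Parameters.** Let $m$ attain $L(v)$, put $\theta=v_m$, and let $n_{j_*}\le m<n_{j_*+1}$. Write $\alpha_j=v_{n_j}$. For $j<j_*$ set

$$R_j=\bigl\lceil2^{j_*-j}\alpha_j/\theta\bigr\rceil,\qquad s_j=\Bigl\lfloor\frac{2^j}{8\log(2eR_j)}\Bigr\rfloor .$$

The function $z/\log(ez/\theta)$ increases for $z\ge\theta$, so

$$L\lesssim\sum_{j\le j_*}\frac{2^j\alpha_j}{\log(e\alpha_j/\theta)}.$$

We have $2^j\alpha_j\lesssim G$ for all $j$, which handles the term $j=j_*$. Terms with $\log(e\alpha_j/\theta)<(j_*-j)/4$ have $\alpha_j\le\theta e^{(j_*-j)/4}$, so they sum to $O(2^{j_*}\theta)=O(G)$. Every other term has $\log(2eR_j)\lesssim\log(e\alpha_j/\theta)$ and is therefore $\lesssim\alpha_j(s_j+1)$. Since $\sum_j\alpha_j\lesssim G$,

$$L\lesssim G+\sum_{j\in\mathcal J}\alpha_js_j,\qquad\mathcal J=\{j<j_*:s_j\ge1\}.\tag{8}$$

We may assume $\mathcal J\ne\emptyset$. From now on, indices $j,l$ range over $\mathcal J$. All of them are at least $5$.

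**Spaces.** Let $E_j,F_j,D_{j,k}$ be the gadget with parameters $(s_j,R_j)$. Put

$$H=\bigotimes_lE_l,\qquad H_j=F_j\otimes\bigotimes_{l<j}E_l.$$

Since $\log\dim E_l\le2^l/8$, we have $\dim H_j\le e^{2^j/4}\le n_j/2$, and likewise $\dim H\le n_{j_*}/2$. Embed $H_j$ in the coordinates $(n_{j-1},n_j]$, where $v_i\ge\alpha_j$. Embed $H$ in the coordinates $(n_{j_*-1},n_{j_*}]$, where $v_i\ge\theta$.

**The martingale.** Run the stages in decreasing order of $j$. When stage $j$ begins, the vectors $\xi_l$ with $l>j$ are known. Define the predictable maps

$$\tilde D_{j,k}=\Bigl(\bigotimes_{l>j}\xi_l^\top\Bigr)\otimes D_{j,k}\otimes I\ :\ H\to H_j .$$

For each $k$ in turn, add $g_{j,k}(\tilde D_{j,k}+\tilde D_{j,k}^\top)$ one step at a time, where $g_{j,k}$ is an independent walk of variance $\alpha_j/(R_js_j)$. Then define $\xi_j$ and $\zeta_j$ from $g_j$.

The squared increments are predictable, so $V_n=W_n$. By (6), stage $j$ adds variation $\alpha_jI$ on $H_j$, and at most $(\alpha_j/R_j)I\preceq2^{j-j_*}\theta I$ on $H$. Hence $V_n\preceq\operatorname{diag}(v)$.

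Let $\xi=\bigotimes_l\xi_l\in H$ and $\eta_j=\zeta_j\otimes\bigotimes_{l<j}\xi_l\in H_j$. These vectors are orthonormal. Only stage $j$ joins $H$ to $H_j$, so by (7) the number $f_j=\eta_j^\top S_n\xi$ satisfies $\mathbb Ef_j\gtrsim\sqrt{\alpha_js_j}$.

The compression of $S_n$ to these vectors is the adjacency matrix of a star with edge weights $f_j$. By Jensen's inequality,

$$\mathbb E\lambda_{\max}(S_n)\ge\mathbb E\Bigl(\sum_jf_j^2\Bigr)^{1/2}\gtrsim\Bigl(\sum_j\alpha_js_j\Bigr)^{1/2}.$$

By (8), either this martingale or the diagonal one proves the claim. ∎

### 4.5 Proof of Lemma 2.4

Since $v_i/\log(ev_i/v_m)\ge v_m$ for $i\le m$, we have $L\ge G$. By (1), $L\le\sum_iv_i/i\lesssim\sum_j2^jv_{n_j}\lesssim\Gamma^2$. For the bound on $\Gamma+J_B$, split the sums at $i=r$ and use $v_i\le v_1\min(1,r/i)$.

Both $L$ and $\Gamma^2$ are increasing and homogeneous in $v$. Their ratios to $G$ are therefore largest at $v_i=1/\log(i+1)$. For this profile, each of the $\asymp\log\log d$ blocks in (1) contributes $\asymp1$ to $\Gamma$.

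If $m$ lies in block $j_*$, then block $j<j_*$ contributes $\asymp1/(1+j_*-j)$ to the sum defining $L$, and block $j_*$ contributes $O(1)$. Thus $L\asymp\log\log\log d$. ∎

### 4.6 Proof of Corollary 2.5

Fix the horizon. Let $F(h)$ be the value of the game after an admissible history $h$, ignoring the learner's past gains. Density matrices form a compact convex set, so the minimax theorem gives

$$F(h)=\min_\rho\sup_A\{F(h,A)-\operatorname{tr}\rho A\}=\sup_\mu\{\mathbb E_\mu F(h,A)-\lambda_{\max}(\mathbb E_\mu A)\},$$

where $\mu$ ranges over finitely supported laws on admissible moves. Iterating, the value of the game is

$$\sup\ \mathbb E\Bigl[\lambda_{\max}\Bigl(\sum_tA_t\Bigr)-\sum_t\lambda_{\max}(\mathbb E_{t-1}A_t)\Bigr]$$

over admissible processes taking finitely many values. The bracket is at most $\lambda_{\max}(S_n)$, with equality for martingale differences.

Theorems 2.1 and 2.3, and the diagonal example in Section 4.4, now give every claim except the diagonal upper bound $\sqrt G$. For that, apply Lemma A.2 to coordinate $i$ with $a=v_i$, $N=1$ and $y=x+2\log(i+1)$. A union bound and integration over $x$ give $\mathbb E\|S_n\|\lesssim\sqrt G+B\log(ed)$. ∎

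## References

- J. Abernethy, A. Agarwal, P. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. COLT, 2009.
- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- M. Blanchard, V. Voráček. Tight bounds for local Glivenko–Cantelli. ALT, 2024.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
- D. Cohen, A. Kontorovich. Local Glivenko–Cantelli. COLT, 2023.
- I. Cuculescu. Martingales on von Neumann algebras. *J. Multivariate Anal.*, 1971.
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.
- D. Hsu, S. Kakade, T. Zhang. Tail inequalities for sums of random matrices that depend on the intrinsic dimension. *Electron. Commun. Probab.*, 2012.
- R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.*, 2018.
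- D. Martinez-Taboada, A. Ramdas. Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465, 2026a.
- D. Martinez-Taboada, A. Ramdas. Intrinsic-dimension empirical Bernstein inequalities for bounded self-adjoint operators. arXiv:2605.15278, 2026b.
- S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*, 2017.
- R. Oliveira. Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600, 2009.
- J. Parcet, N. Randrianantoanina. Gundy's decomposition for non-commutative martingales and applications. *Proc. London Math. Soc.*, 2006.
- J. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- J. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365, 2026.
- H. Wang, A. Ramdas. Sharp matrix empirical Bernstein inequalities. NeurIPS, 2025. arXiv:2411.09516.
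- M. Warmuth. When is there a free matrix lunch? COLT, 2007.

## Appendix A: Auxiliary Lemmas

For $\rho\succeq0$ and a real matrix $Y$, the Kubo–Mori form is

$$\mathcal K_\rho(Y)=\int_0^1\operatorname{tr}(\rho^uY\rho^{1-u}Y^\top)\,du=\sum_{a,b}\Lambda(\rho_a,\rho_b)Y_{ab}^2,\qquad\Lambda(x,y)=\int_0^1x^uy^{1-u}du .$$

The sum is taken in an eigenbasis of $\rho$. This is a nonnegative quadratic form in $Y$, invariant under transposition. It is increasing in $\rho$, because $\rho\mapsto\rho^u$ is operator monotone for $0\le u\le1$ (Löwner–Heinz).

Call a symmetric matrix $C$ a *majorant* of a symmetric matrix $Y$ if $\mathcal K_\rho(Y)\le\operatorname{tr}\rho C$ for all $\rho\succeq0$. Since $\Lambda(x,y)\le(x+y)/2$, the square $Y^2$ is a majorant. Taking $\rho$ of rank one shows that every majorant satisfies $C\succeq0$ and $\|Y\|^2\le\|C\|$.

**Lemma A.1 (One step).** Let $Y$ be random with majorant $C$, where $\|C\|\le1/100$. For fixed symmetric $M$, and for either $\tilde C=C$ or $\tilde C=\mathbb EC$,

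$$\mathbb E\operatorname{tr}\exp(M+Y-\mathbb EY-5\tilde C)\le\operatorname{tr}e^M .$$

*Proof.* First assume only $\|C\|\le1/16$. Put $M'=M-\mathbb EY$, $\rho_z=\exp(M'+zY-2z^2C)$ and $f(z)=\operatorname{tr}\rho_z$. By Duhamel's formula, for $0\le z\le1$,

$$f''(z)=\mathcal K_{\rho_z}(Y-4zC)-4\operatorname{tr}\rho_zC\le(2+32\|C\|-4)\operatorname{tr}\rho_zC\le0 .$$

Thus $f(1)\le f(0)+f'(0)$. Taking expectations and using convexity of $\operatorname{tr}\exp$,

$$\mathbb E\operatorname{tr}\exp(M+Y-\mathbb EY-2C)\le\operatorname{tr}e^{M'}+\operatorname{tr}(e^{M'}\mathbb EY)\le\operatorname{tr}e^M.\tag{9}$$

Monotonicity of $\operatorname{tr}\exp$ gives the case $\tilde C=C$. For the other case, note that $Y+5C$ has majorant $2C+50C^2\preceq\frac52C$. Apply (9) to the pair $(Y+5C,\frac52C)$. ∎

**Lemma A.2 (Concentration under a trace bound).** Let $Y_t$ be adapted, with adapted majorants $C_t$ satisfying $\|C_t\|\le b^2$. Let $U_t$ be $\sum_{s\le t}C_s$ or $\sum_{s\le t}\mathbb E_{s-1}C_s$. Let $a>0$ and $N,y\ge1$. With probability at least $1-Ne^{-y}$, every $t$ with $\|U_t\|\le a$ and $\operatorname{tr}U_t\le Na$ satisfies

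$$\|S_t[Y]\|\le10\sqrt{ay}+52by .$$

*Proof.* Suppose first that $\operatorname{tr}U_t\le Na$ always. Put $\gamma=\min(\sqrt{y/a},1/(10b))$, $Z_t=\gamma S_t[Y]-5\gamma^2U_t$ and $\phi(z)=e^z-z-1\ge0$. By Lemma A.1,

$$\operatorname{tr}e^{Z_t}-d-\gamma\operatorname{tr}S_t[Y]+5\gamma^2Na=\operatorname{tr}\phi(Z_t)+5\gamma^2(Na-\operatorname{tr}U_t)$$

is a nonnegative supermartingale with initial value at most $5Ny$. By Ville's inequality, $\lambda_{\max}(Z_t)$ ever reaches $5y$ with probability at most $5Ny/\phi(5y)\le Ne^{-y}/4$. The same holds for $-Y$. Outside these two events, $\|U_t\|\le a$ implies

$$\|S_t[Y]\|\le5\gamma a+5y/\gamma\le10\sqrt{ay}+50by .$$

In general, let $\tau$ be the first time that $\operatorname{tr}U_t>Na$. Apply the above to $Y'_t=Y_t\mathbf 1\{t<\tau\}$ and $C'_t=C_t\mathbf 1\{t<\tau\}$. In the predictable case the indicator is predictable, so in both cases the new variation equals $U_{\min(t,\tau-1)}$.

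For $t<\tau$ we have $\|S_t[Y]-S_t[Y']\|\le b\sum_{s\le t}q_s$, where $q_s=\mathbb P_{s-1}(\tau=s)$. The process $\mathbf 1\{t<\tau\}\exp(\sum_{s\le t}q_s)$ is a supermartingale, since $(1-q)e^q\le1$. So $\sum_{s\le t}q_s\le2y$ for all $t<\tau$, except with probability $e^{-2y}\le Ne^{-y}/2$. ∎

**Lemma A.3 (Spectral truncation).** Let $Q_t[Y]$ denote either $\sum_{s\le t}Y_s^2$ throughout or $\sum_{s\le t}\mathbb E_{s-1}Y_s^2$ throughout. For each $\theta>0$ there is an adapted symmetric sequence $A^\theta$ such that, for all $t$:

1. The operator and Frobenius norms of $A_t^\theta$ are at most those of $A_t$.
2. $Q_t[A^\theta]\preceq\theta I$.
3. If the $m$ largest eigenvalues of $Q_t[A]$, padded with zeros, have mean below $\theta$, then $\operatorname{tr}Q_t[A-A^\theta]\le2m\theta$. If this condition holds with $m=1$, then $A_s^\theta=A_s$ for all $s\le t$.

*Proof.* Let $Q(z)$ interpolate $Q_t[A]$ linearly between integer times. Define decreasing orthogonal projections $\Pi(z)$, starting from $\Pi(0)=I$, as follows. Whenever $\|\Pi Q(z)\Pi\|$ reaches $\theta$, remove from $\Pi$ the eigenspace of $\Pi Q(z)\Pi$ with eigenvalue $\theta$. There are at most $d$ removals. We claim that

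$$\int_0^z\Pi Q'\Pi=\Pi(z)Q(z)\Pi(z)+\theta\bigl(I-\Pi(z)\bigr)\preceq\theta I.\tag{10}$$

Between removals, the two sides of the identity have the same derivative. At a removal with eigenprojection $P$, the first term on the right loses $\theta P$ and the second gains it. This proves (10).

Define

$$A_t^\theta=\int_{t-1}^t\Pi(z)A_t\Pi(z)\,dz .$$

Property 1 is immediate. Operator convexity of the square gives $(A_t^\theta)^2\preceq\int_{t-1}^t\Pi A_t^2\Pi$. In the predictable case, $\Pi$ is known on $[t-1,t]$ at time $t-1$, so we may take conditional means. In both cases property 2 follows from (10).

For property 3, the inequality $\|A-\Pi A\Pi\|_F^2\le2\operatorname{tr}((I-\Pi)A^2)$ and monotonicity of $\Pi$ give

$$\operatorname{tr}Q_t[A-A^\theta]\le2\operatorname{tr}\bigl((I-\Pi(t))\,Q_t[A]\bigr).$$

The range of $I-\Pi(t)$ has an orthonormal basis of removed vectors, each satisfying $u^\top Q_t[A]u\ge\theta$. By Ky Fan's maximum principle there are fewer than $m$ of them. By the same principle, the last trace is at most $m\theta$. If $m=1$, nothing has been removed. ∎

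**Lemma A.4 (A majorant for a weighted column).** Let $R_0,R_1,\dots$ be finitely many mutually orthogonal projections, let $A$ be symmetric, and let $Y=\sum_n\sqrt{n+1}\,R_nAR_0$. Then $Y+Y^\top$ has the majorant

$$C=50\Bigl(R_0A^2R_0+\sum_n4^nR_nAR_0AR_n\Bigr).$$

*Proof.* Put $R_{-1}=I-\sum_{n\ge0}R_n$. By Cauchy–Schwarz, every $\rho\succeq0$ satisfies

$$\rho\preceq\sigma:=\sum_{n\ge-1}2^{n+2}R_n\rho R_n .$$

Hence $\mathcal K_\rho(Y+Y^\top)\le4\mathcal K_\sigma(Y)$. For $h>0$,

$$\Lambda(x,y)=\int_0^1(e^hx)^uy^{1-u}e^{-hu}\,du\le\frac{e^hx+y}{h}.$$

Work in an eigenbasis of $\sigma$ adapted to the blocks. On the block $R_nAR_0$, use this inequality with $e^h=2^{n+1}$, so that the factor $1/h$ cancels the weight $n+1$. This gives

$$\mathcal K_\sigma(Y)\le\frac1{\log2}\sum_{n\ge0}\Bigl(2^{2n+3}\operatorname{tr}(\rho R_nAR_0AR_n)+4\operatorname{tr}(\rho R_0AR_nAR_0)\Bigr).$$

The claim follows from $\sum_{n\ge0}R_n\preceq I$ and $32/\log2<50$. ∎
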